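# The Price of Robustness in Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust-Power-UCT estimates a robust root value from $n$ nominal rollouts at the rate $n^{-1/2}$ of standard tree search, which suggests that robustness is free. We show that every positive ambiguity radius $\rho$ has a cost exponential in the depth $H$, and we determine the order of the exponent. Consider trees with $A$ actions, each leading to $B$ equally likely successors, with $B$ large. Reaching a fixed accuracy takes
$$B^H\exp\Big(\Theta\Big(\frac{\log^2A}{\log(A/\rho)}\Big)H\Big)$$
rollouts when $A\ge\log(1/\rho)$. For smaller $A$, our upper and lower exponents differ by at most a factor $O(\log\log(A/\rho))$. The result covers total variation, chi-squared, Kullback–Leibler and Wasserstein ambiguity over the successors. The lower bound applies to every planner, even with known transitions and deterministic rewards.

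## 1. Introduction

Monte Carlo Tree Search (MCTS) chooses an action by simulating trajectories from the current state. When the simulator is only approximately correct, it is natural to plan against the worst model in a ball around it (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Dam, Panaganti, Driss and Wierman (2025) do this with Robust-Power-UCT, which combines nominal rollouts with worst-case backups. They prove an $O(n^{-1/2})$ rate at the root and infer that robustness need not slow convergence. They leave open the dependence on the depth and on the numbers of states and actions. That dependence determines when the estimate first becomes useful, so we ask:

> *How many additional rollouts does an ambiguity set of radius $\rho$ force on the best possible planner?*

An adversary of radius $\rho$ changes each transition only slightly. One might therefore expect a factor $1+O(\rho)$ or $1+O(\sqrt\rho)$ per level. The true factor is much larger. With two actions it is at least $1+c/\log(1/\rho)$. With many actions it is a power of $A$, even if $\rho$ is polynomially small in $A$.

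**Contributions.**

- **A lower bound for every radius.** Every planner needs $B^H\exp(\Omega(H\log^2A/\log(A/\rho)))$ rollouts to distinguish robust value $1$ from robust value near $0$ (Theorem 1).
- **A nearly matching planner.** A non-adaptive planner attains this exponent up to the factor stated in the abstract (Theorem 2). Without ambiguity, its excess exponent vanishes as $B\to\infty$. Robust planning is thus exponentially harder than nominal planning on the same trees.
- **The exact base for large radii.** Above an explicit threshold, the complexity is $(AB)^{H+o(H)}$, the size of the whole tree (Theorem 3).

## 2. Related Works

**Monte-Carlo planning.** Sparse sampling (Kearns et al., 2002) can restart from any generated state. Trajectory-based methods restart only at the root. For these, Jonsson et al. (2020) prove a nominal upper bound whose exponential factor is $(AB)^H$. Theorem 2 is exponentially smaller on uniform trees, and it holds at positive radius.

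**Robust planning.** Besides Dam et al. (2025), Shazman et al. (2025) analyze robust sparse sampling, and Massas and Indelman (2026) give deterministic certificates for robust tree search. These are guarantees for particular algorithms. We study the minimax cost as a function of the radius.

**Hardness of robust RL.** With a generative model, total variation robustness does not increase the tabular minimax complexity (Shi et al., 2023). Online robust learning can be hard because the adversary reaches states that nominal trajectories miss (Lu et al., 2024; He et al., 2025). Our obstruction is different. On our trees, $\mathrm{poly}(H)B^H$ rollouts visit everything that any adversary can reach under a given policy. The cost we identify comes on top of this.

**Techniques.** The lower bound uses laws with equal low-order marginals, as in Linial and Nisan (1990). Lemma 2 is a variant of the dual polynomial of Špalek (2008), and the secret-sharing view follows Bogdanov et al. (2016). The planner borrows limited discrepancy search (Harvey and Ginsberg, 1995), multilevel refinement (Giles, 2008), and the Prod update (Cesa-Bianchi et al., 2007) with optimism (Steinhardt and Liang, 2014). The main new ingredients are the amplification in Lemma 5 and the potential in Lemma 1.

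## 3. Preliminaries

### 3.1 Trees and Value Functions

Every state has $A\ge2$ actions. We call a state–action pair a *node*. A node of height $h\ge1$ has $B$ successor states, each of nominal probability $1/B$, and their nodes have height $h-1$. The nodes of the root state $s_0$ have height $H$. A node of height $0$ is a *leaf* and carries an unknown reward law on $[0,1]$.

Let $\mathcal P$ be a set of distributions on the $B$ successors. At a leaf, $Q$ is the mean reward. Elsewhere,
$$V(s)=\max_aQ(s,a),\qquad Q(v)=\inf_{q\in\mathcal P}\sum_s q(s)V(s).$$
These backups are monotone and $1$-Lipschitz in the sup norm. They commute with shifts and positive scalings, so intermediate and discounted rewards can be moved to the leaves. We normalize the total return to $[0,1]$ and assume no reward ambiguity.

### 3.2 Ambiguity Sets

We use two properties of $\mathcal P$, with parameters $\kappa\in(0,1)$ and $\tau\in(0,1]$.

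- **(In)** $\mathcal P$ contains the uniform law on every set of at least $(1-\kappa)B$ successors.
- **(Out)** Every $q\in\mathcal P$ is within total variation $\tau$ of the uniform law.

The usual balls of radius $\rho\le1/2$ have both.

| Ball | $\kappa$ | $\tau$ |
|---|---|---|
| Total variation | $\rho$ | $\rho$ |
| Chi-squared | $\rho/(1+\rho)$ | $\sqrt\rho/2$ |
| Kullback–Leibler | $1-e^{-\rho}$ | $\sqrt{\rho/2}$ |
| Wasserstein-1, successor distances in $[\frac12,1]$ | $\rho$ | $2\rho$ |

Chi-squared and Kullback–Leibler balls stay on the successors automatically. We impose this on the other two, since otherwise the value can depend on states that no rollout reaches.

## 4. Main Problem Formulation

A *rollout* starts at $s_0$, follows the planner's actions and the nominal transitions, and reveals its path and one sample of the leaf reward. The planner may be randomized and fully adaptive.

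**Performance measure.** Fix $\varepsilon\in(0,1/2)$. Let $N_{\mathcal P}(H)$ be the least number of rollouts with which some planner estimates $V(s_0)$ within $\varepsilon$, with probability at least $2/3$, for all leaf reward laws.

We let $H\to\infty$ with the other parameters fixed, and write
$$G(A,\rho)=\frac{\log^2A}{\log(A/\rho)}.$$

## 5. Algorithm Description

Assume (Out) and set
$$K=\lfloor\tau^{-1/2}\rfloor,\qquad L=\Big\lfloor\frac{K\log K}{606\log A}\Big\rfloor,\qquad \Lambda=\frac{\sqrt K}{20},\qquad \zeta=K^{-2}.$$
If $K<A^{1212}$, the planner simply samples every leaf. Otherwise $L\ge2K$, and it proceeds as follows.

Every state $s$ receives an independent uniform *favorite action* $\alpha(s)$. Playing another action is a *discrepancy*. A *block* consists of a node of height $tL$ and the $L$ levels below it. Its nodes of height $(t-1)L$ are its *exits*.

**Averaging backup.** Suppose a block has exit values $R(u)\in[0,1]$ and known costs $d(s,a)\ge0$. We estimate the solution of
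$$R(v)=\frac1B\sum_s\max_a\big(R(s,a)-d(s,a)\big)_+ .\tag{1}$$
Each node keeps numbers $0=Y_0\le Y_1\le\dots\le Y_K$. At an exit, $Y_k=R$ for $k\ge1$.

At any other node $v$, let $x_k(s,a)$ be $(Y_k(s,a)-d(s,a))_+$ rounded down to a multiple of $\zeta$. A *rule* for round $k$ maps the history $(x_j(s,a))_{j<k,\,a}$ of a successor $s$ to a distribution $\pi_s$ on actions. Put
$$\widehat y_k=\max_{\text{rules}}\frac AB\sum_s\pi_s(\alpha(s))\,x_k(s,\alpha(s)),\qquad Y_k(v)=\max\{Y_{k-1}(v),\ \min\{1,\widehat y_k-\zeta\}\}.\tag{2}$$
By induction, $Y_k(v)$ uses only exits reached from $v$ with fewer than $k$ discrepancies.

**Robust refinement.** Let $F(w)$ be the robust value of a block with exit values $w$. The routine $\mathrm{Refine}(w^0,w^1,\Delta)$ estimates $F(w^1)$ when $\|w^1-w^0\|_\infty\le\Delta$.

It first computes the robust values $V^0,Q^0$ from $w^0$. It then runs (2) with
$$R(u)=\frac{w^1(u)-w^0(u)+\Delta}{2\Delta},\qquad d(s,a)=\frac{V^0(s)-Q^0(s,a)}{2\Delta},$$
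and returns $F(w^0)-\Delta+2\Delta Y_K$, with $Y_K$ taken at the top of the block. It reads $w^0$ everywhere, but $w^1$ only at exits with fewer than $K$ discrepancies.

**Main recursion.** Set $Z_0=0$ everywhere. At a leaf, $Z_j$ is the empirical mean reward for all $j\ge1$. At a node of height $tL$, for $t,j\ge1$, set
$$Z_j(v)=\mathrm{Refine}(w^0,w^1,\Delta),\qquad \Delta=2\cdot3^{t-1}\Lambda^{1-j}.\tag{3}$$
Here $w^0$ is $Z_{j-1}$ on the exits, and $w^1$ is $Z_j$ on the exits, clipped to within $\Delta$ of $w^0$.

Finally, let $t=\lfloor H/L\rfloor$ and let $j$ be the least integer with $3^t\Lambda^{-j}\le\varepsilon/2$. The planner computes $Z_j$ at every node of height $tL$ and backs these values up exactly. The required leaves depend only on the favorite actions, so all rollouts can be scheduled in advance.

## 6. Theoretical Results

### 6.1 An Online Prediction Perspective

In round $k$, a rule must choose an action before seeing the new values $x_k(s,\cdot)$. Choosing greedily can lose one round at each level. The following lemma reduces the amortized loss to $O(\log A/\log K)$ rounds per level.

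A *weight vector* is a strictly positive probability vector $c=(c_0,\dots,c_K)$. Put $P_k=c_0+\dots+c_k$ and
$$\Xi(c)=\sum_{k=1}^K\log P_k-\sum_{k=0}^K\log c_k,\qquad g_k=1-\frac{c_k}{c_{k-1}}+\mathbf 1_{k\ge2}\frac{c_k}{P_{k-1}}\quad(1\le k\le K).$$
Call $c$ *regular* if every $g_k\ge0$.

**Lemma 1.** *For every regular $c$ and every $\lambda>0$, there is a way to choose distributions $\pi_k$ on actions from $x_0,\dots,x_{k-1}$ with the following property. Suppose $0=x_0(a)\le\dots\le x_K(a)$ for all $a$. Suppose also that some action $a^*$ and some number $V\ge x_K(a^*)$ satisfy*
$$\sum_kc'_k\big(V-x_k(a^*)\big)\le\lambda e^{\Xi(c')/K}\quad\text{for all weight vectors }c'.$$
*Then $y_0=0$ and $y_k=\sum_a\pi_k(a)x_k(a)$ satisfy*
$$\sum_kc_k(V-y_k)\le\Big(1+\frac{300\log A}{K}\Big)\lambda e^{\Xi(c)/K}.$$

### 6.2 Tree-Level Bounds

Below, $c_*$ and $C_*$ are positive universal constants. Complete proofs are in the appendices.

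**Theorem 1 (Lower bound).** *Assume (In) and $B\ge128\kappa^{-2}\log(16A/\kappa)$. For all large $H$,*
$$N_{\mathcal P}(H)\ge B^H\exp\big(c_*G(A,\kappa)H\big).$$
*This holds even if all rewards are deterministic and lie in $\{0,1\}$.*

*Proof (sketch).* We secret-share the value of a state among its actions. This multiplies the work needed to read the value, but loses part of the gap between the two hypotheses. The lost parts remain readable at many different budgets. A weak adversary acting for many levels approximates a minimum, which lets us repair the losses at all these budgets in parallel. Repairs on a hierarchy of scales consume only a bounded fraction of the depth. ∎

**Theorem 2 (Upper bound).** *Assume (Out). There is $B_0(A,\tau)$ such that, for $B\ge B_0$ and all large $H$,*
$$N_{\mathcal P}(H)\le B^H\exp\Big(C_*\frac{\log A\,\cdot\,\log\big(A\log(A/\tau)\big)}{\log(A/\tau)}\,H\Big).$$

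For each ball in the table, $\log(A/\kappa)$ and $\log(A/\tau)$ are within constant factors of $\log(A/\rho)$. The two theorems therefore combine.

**Corollary 1.** *For each ball in the table, all $A\ge2$ and $\rho\in(0,\frac12]$, all $B\ge B_1(A,\rho)$ and all large $H$,*
$$\Omega\big(G(A,\rho)\big)\le\frac1H\log\frac{N_{\mathcal P}(H)}{B^H}\le O\Big(G(A,\rho)\Big[1+\frac{\log\log(A/\rho)}{\log A}\Big]\Big),$$
*with universal constants. Moreover, $N_{\mathcal P}(H)$ exceeds the nominal complexity by a factor $\exp(\Omega(G(A,\rho)H))$.*

The last claim holds because the nominal problem satisfies (Out) for every $\tau>0$. We choose $\tau$ so that the exponent in Theorem 2 is at most half of that in Theorem 1.

**Theorem 3 (Large radius).** *Assume (In) with $1-\kappa<2^{1-A}$. For all large $B$, $N_{\mathcal P}(H)=(AB)^{H+o(H)}$.*

For example, Theorem 3 applies to two actions and any chi-squared radius above $1$.

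**Remark 1.** A guarantee $\mathbb E|\widehat V_n-V(s_0)|\le Cn^{-1/2}$ on these trees implies $N_{\mathcal P}(H)\le\lceil9C^2/\varepsilon^2\rceil$. This is the quantity bounded in the proof of Theorem 3 of Dam et al. (2025). Our lower bounds therefore limit its constant for every choice of backup operator and exploration bonus.

**Remark 2.** Distribution shift alone does not explain Theorem 1. The smallest set satisfying (In) has trajectory likelihood ratios at most $(1-\kappa)^{-H}$. For small $\kappa$, this is far below $\exp(c_*G(A,\kappa)H)$.

## 7. Conclusions

Robust and nominal tree search share the rate $n^{-1/2}$, but their budgets for a fixed accuracy differ exponentially at every positive radius. The exponent decays only logarithmically as the radius shrinks.

We have not removed the $\log\log$ gap for small $A$. Both bounds require large $B$, and the upper bound is proved only for uniform transitions. Our planner has very large constants, and its purpose is to show that the lower bound has the right order.

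## References

- Bogdanov, Ishai, Viola, Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Dam, Panaganti, Driss, Wierman (2025). Online robust reinforcement learning through Monte-Carlo planning. *ICML*; arXiv:2609.18599.
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Harvey, Ginsberg (1995). Limited discrepancy search. *IJCAI*.
- He, Liu, Wang, Xu (2025). Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*.
- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jonsson, Kaufmann, Ménard, Darwiche Domingues, Leurent, Valko (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.
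- Kearns, Mansour, Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Linial, Nisan (1990). Approximate inclusion-exclusion. *Combinatorica*.
- Lu, Zhong, Zhang, Blanchet (2024). Distributionally robust reinforcement learning with interactive data collection. *NeurIPS*.
- Massas, Indelman (2026). Scalable robust MCTS with anytime deterministic optimality guarantees. arXiv:2610.15461.
- Nilim, El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Shazman, Lev-Yehudi, Benchetrit, Indelman (2025). Online robust planning under model uncertainty: a sample-based approach. arXiv:2509.10162.
- Shi, Li, Wei, Chen, Geist, Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Špalek (2008). A dual polynomial for OR. arXiv preprint.
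- Steinhardt, Liang (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*.

## A. Useful Technical Results

Let $D=\max\{2,\lfloor(A/3)^{1/3}\rfloor\}$, so that $\log D=\Theta(\log A)$. Let $\delta=\kappa/(8A)\le1/16$.

**Lemma 2 (Sharing).** *There are laws $\mu^0,\mu^1$ on $\{0,1\}^A$ that agree on every set of fewer than $D$ coordinates, with $\mu^1(\mathbf 0)=0$ and $\mu^0(\mathbf 0)\ge1-1/D$.*

*Proof.* If $D=2$, let the first two coordinates be uniform on $\{00,11\}$ under $\mu^0$ and uniform on $\{01,10\}$ under $\mu^1$. Set the remaining coordinates to zero.

Otherwise, let $\mathcal T=\{0,1\}\cup\{3Dj^2:1\le j<D\}\subseteq[0,A]$, and put $\psi(t)=\prod_{t'\in\mathcal T\setminus\{t\}}(t'-t)^{-1}$. By Lagrange interpolation, $\sum_t\psi(t)f(t)=0$ for every polynomial $f$ of degree below $D$. In particular, the positive and negative parts of $\psi$ have equal mass.

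Normalize these parts to probability laws. Under $\mu^0$, draw $t$ from the positive part and then a uniform string of Hamming weight $t$. Under $\mu^1$, use the negative part. The probability of a pattern on fewer than $D$ coordinates is a polynomial in $t$ of degree below $D$, so the marginals agree.

The positive points are $0$ and the points $3Dj^2$ with $j$ odd. Hence $\mu^1(\mathbf 0)=0$. Direct multiplication gives
$$\frac{|\psi(3Dj^2)|}{\psi(0)}=\frac1{3Dj^2-1}\cdot\frac{2\,((D-1)!)^2}{(D-1-j)!\,(D-1+j)!}\le\frac2{(3D-1)j^2}.$$
The sum over odd $j$ is at most $\pi^2/(4(3D-1))\le1/D$. Therefore $\mu^0(\mathbf 0)\ge1-1/D$. ∎

**Lemma 3 (Discarding).** *Assume the hypotheses of Theorem 1, and let $a\le b$ and $p\ge1/2$. Suppose the successor values of $v$ are independent, with*
$$\Pr(V(s)\le b)\ge1-\kappa/8,\qquad\Pr(V(s)\le a)\ge p-\kappa/8.$$
*Then $Q(v)\le p'a+(1-p')b$ with probability at least $1-\delta$, where $p'=\min\{1,p+\kappa/4\}$.*

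*Proof.* By Hoeffding's inequality, the two empirical frequencies are at least $1-3\kappa/16$ and $p-3\kappa/16$, except with probability $2e^{-B\kappa^2/128}\le\delta$.

Take the uniform law on the $\lceil(1-\kappa)B\rceil\le(1-15\kappa/16)B$ successors of lowest value. All of them have value at most $b$. Either all have value at most $a$, or the fraction that do is at least
$$\frac{p-3\kappa/16}{1-15\kappa/16}\ge p+\frac\kappa4.\qquad∎$$

## B. Lower Bounds

### B.1 Width and Ladders

Fix a height $h_0$ and an integer $M\ge1$. The *width* of a set $O$ of leaves is defined recursively.

- At a node of height $h_0$, it is $1$ if at least $M$ leaves of $O$ lie below the node, and $0$ otherwise.
- At a state, it is the sum of the widths at its actions.
- At a higher node, it is the maximum of the widths at its successors.

A *ladder* is a family $(\nu_x)_{x\in\mathbb Z\cup\{\infty\}}$ of laws on $\{0,1\}$-valued reward assignments below a node. Under $\nu_\infty$, the node must have value $1$ surely. Each $\nu_x$ must have the same marginal as $\nu_\infty$ on every set of width below $D^x$.

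A *profile* of the ladder is a nondecreasing $\ell:\mathbb Z\to[0,1]$ such that $\nu_x(Q\le\ell(x))\ge1-\delta$ for all $x$.

**Lemma 4.** *Each of the following operations produces a ladder one level higher.*

1. *Mix. Two ladders of equal height, with profiles $\ell_1,\ell_2$, give the profile*
$$\big(\tfrac12+\tfrac\kappa4\big)\min(\ell_1,\ell_2)+\big(\tfrac12-\tfrac\kappa4\big)\max(\ell_1,\ell_2).$$
2. *Push at $x_0$. A ladder with profile $\ell$ gives the profile that equals $(1-\frac1D)\ell(x_0-1)+\frac1D\ell(x_0)$ at $x_0$ and equals $\ell$ elsewhere.*

*Proof.* In both constructions the successors are generated independently, so it suffices to check agreement at one successor.

For Mix, each successor selects one of the two ladders by a fair coin. It places that ladder's $\nu_x$ below action $1$ and zero rewards below the other actions. Agreement is inherited, and Lemma 3 with $p=1/2$ gives the profile.

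For Push, each successor draws a pattern in $\{0,1\}^A$. Given the pattern, it generates the subtrees of its actions independently as follows.

| New index | Pattern law | Bit $1$ | Bit $0$ |
|---|---|---|---|
| $x_0<x\le\infty$ | $\mu^1$ | $\nu_x$ | $\nu_{x_0-1}$ |
| $x=x_0$ | $\mu^0$ | $\nu_{x_0}$ | $\nu_{x_0-1}$ |
| $x<x_0$ | arbitrary | $\nu_x$ | $\nu_x$ |

The new $\nu_\infty$ has value $1$ because $\mu^1(\mathbf 0)=0$. For $x\ne x_0$, agreement holds action by action.

For $x=x_0$, take a set of width below $D^{x_0}$. At each action we may replace $\nu_{x_0}$ by $\nu_\infty$. Fewer than $D$ actions have width at least $D^{x_0-1}$, and at all the others the marginal does not depend on the bit. Lemma 2 now gives agreement.

With probability at least $1-A\delta=1-\kappa/8$, all $A$ subtrees of a successor obey their profile bounds. Apply Lemma 3 with $p=1-1/D$ at $x_0$, and with $a=b=\ell(x)$ elsewhere. ∎

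### B.2 Amplification

**Lemma 5.** *From any ladder with profile $\ell$, one can build a ladder $h$ levels higher whose profile satisfies $\ell'(x)\le\ell(0)+o(1)$ at an integer $x$ with*
$$D^x\ge\exp\big(\Omega(G(A,\kappa)h)\big).$$
*Here $h\to\infty$, the $o(1)$ is uniform in the ladder, and the constant in $\Omega$ is universal.*

*Proof.* A *$(T,X,\eta)$-gadget* is a construction that takes any ladder and any $x_0$, adds $T$ levels, and produces a profile with
$$\ell'\le\ell,\qquad \ell'(x_0)\le(1-\eta)\ell(x_0-X)+\eta\,\ell(x_0).$$
Pushing $u$ times at the same point is a $(u,1,D^{-u})$-gadget. Applying a $(T,X,\eta)$-gadget successively at $x_0-(q-1)X,\dots,x_0-X,x_0$ gives a $(qT,qX,q\eta)$-gadget.

*Step 1: an approximate minimum.* Take two ladders of equal height and an odd $u$. For $0\le j\le u$, let $\mathcal L_{0,j}$ be the first ladder if $j>u/2$, and the second otherwise. Define $\mathcal L_{r+1,j}=\mathrm{Mix}(\mathcal L_{r,j},\mathcal L_{r,j+1})$.

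Fix $x$. At each Mix, the profile is bounded above by giving weight $\frac12+\frac\kappa4$ to whichever input we choose. Always choose the direction of the original ladder with the smaller profile at $x$. By Hoeffding's inequality, the resulting bound for $\mathcal L_{u,0}$ gives the larger profile a weight of at most $e^{-u\kappa^2/8}$.

A tournament with $i$ rounds therefore combines $2^i$ ladders, in $u_i=O(i^2/\kappa^2)$ levels, into a ladder with profile at most
$$(1-16^{-i})\min_j\ell_j+16^{-i}\max_j\ell_j.$$

*Step 2: a longer gadget.* Suppose we have a $(T,X,\eta)$-gadget with $\eta=16^{-i}$ and $i\ge3$. Let $J=2^i$. A *sweep* applies the gadget to $J$ copies of a ladder, at the respective points $x_0-jX$ for $0\le j<J$, and combines the results by Step 1. It does not increase the profile anywhere. At each of these $J$ points it gives
$$\ell'(x)\le(1-2\eta)\ell(x-X)+2\eta\,\ell(x).$$

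After $J$ sweeps, the profile at $x_0$ is at most $\mathbb E\,\ell(x_0-XZ)$, where $Z\sim\mathrm{Bin}(J,1-2\eta)$. Also,
$$\Pr(Z<J-1)\le2J^2\eta^2\le16^{-(i+1)}.$$
We thus obtain a $\big(2^i(T+u_i),\,(2^i-1)X,\,16^{-(i+1)}\big)$-gadget.

*Step 3: iteration.* Pushes alone give a $(T_3,X_3,16^{-3})$-gadget with
$$X_3=\lceil\kappa^{-2}\rceil,\qquad \frac{T_3}{X_3}=\Big\lceil\frac{\log(16^3X_3)}{\log D}\Big\rceil=O\Big(\frac{\log(A/\kappa)}{\log A}\Big).$$
Step 2 then gives $(T_i,X_i,16^{-i})$-gadgets with $T_i\ge X_i\ge7^{i-3}\kappa^{-2}$ and
$$\frac{T_{i+1}}{X_{i+1}}=\frac1{1-2^{-i}}\Big(\frac{T_i}{X_i}+\frac{u_i}{X_i}\Big).$$
Both $\sum_iu_i/X_i$ and $\prod_i(1-2^{-i})^{-1}$ are bounded by universal constants. Hence $T_i/X_i=O(\log(A/\kappa)/\log A)$ for all $i$. We also have $T_{i+1}/T_i=O(2^i)$.

Given $h$, choose $i$ with $T_i\le h<T_{i+1}$, and put $q=\lfloor h/T_i\rfloor$. Chain $q$ copies of the $i$-th gadget, with final target $x=qX_i$. Fill the remaining levels by mixing the ladder with itself. Then
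$$\ell'(x)\le\ell(0)+q16^{-i}=\ell(0)+O(8^{-i}),\qquad x\ge\frac{hX_i}{2T_i}.$$
Since $\log D=\Theta(\log A)$, the claim follows. ∎

### B.3 From Width to Rollouts

**Lemma 6.** *Take $h_0=\lceil\sqrt H\rceil$ and $M=H^4$. Suppose two priors on the deterministic rewards below a node of height $H$ agree on all sets of width below $W$. For any planner using at most $WB^{H-h_0}$ rollouts, the total variation distance between the two laws of its transcript is $o(1)$.*

*Proof.* Draw in advance the sequence of successors that each node will produce. Let $\mathcal E$ be the event that, at every node and for every $m\ge M$, no successor occurs more than $(1+1/H)m/B$ times among the first $m$ draws. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le2(AB)^{H+1}\sum_{m\ge H^4}e^{-2m/(HB)^2}=o(1).$$

Let $O$ be the set of visited leaves and put $B'=B/(1+1/H)$. We claim that, on $\mathcal E$, a node of height $h\ge h_0$ at which $O$ has width $w\ge1$ has been visited at least $MwB'^{\,h-h_0}$ times.

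This is immediate at height $h_0$. At a higher node, some successor has action widths summing to $w$. By induction, that successor has at least $MwB'^{\,h-1-h_0}\ge M$ visits. On $\mathcal E$, its parent has at least $B'$ times as many, which proves the claim.

On $\mathcal E$, the width at the top is therefore at most $eW/M<W$.

The probability of a transcript is the prior probability of its observed rewards, times a factor that does not depend on the prior. Transcripts of width below $W$ thus have equal probabilities under the two priors. The remaining transcripts have total probability at most $\Pr(\mathcal E^c)$ under each. ∎

**Proof of Theorem 1.** First use width with $(h_0,M)=(0,1)$, which is at most cardinality. At a leaf, let $\nu_x$ give reward $0$ for $x\le0$ and reward $1$ otherwise. Apply Lemma 5 with $h=\lceil\sqrt H\rceil$. For large $H$, this gives two laws that agree on all sets of fewer than $H^4$ leaves. The first has value $1$ surely, and the second has value $o(1)$ with probability at least $1-\delta$.

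Now use the width of Lemma 6. Taking the second law for $x\le0$ and the first otherwise gives a ladder of height $h_0$ with $\ell(0)=o(1)$. Apply Lemma 5 with $h=H-h_0$. We obtain two priors with the same value guarantees, which agree on all sets of width below $W=\exp(\Omega(G(A,\kappa)H))$. Place them below one root action, with zero rewards elsewhere.

Consider an $\varepsilon$-accurate planner. Under the first prior, its output exceeds $1/2$ with probability at least $2/3$. Under the second, it does so with probability at most $1/3+1/16$. By Lemma 6, it needs more than $WB^{H-h_0}$ rollouts. Since $B^{h_0}=e^{o(H)}$, the theorem follows. ∎

**Proof of Theorem 3.** Start with laws $\nu^0,\nu^1$ giving a leaf reward $0$ and $1$, respectively. To build $\nu^b$ one level higher, each successor independently draws a uniform string $z\in\{0,1\}^A$ of parity $b$. It then places an independent copy of $\nu^{z_a}$ below each action $a$.

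Any $A-1$ bits of $z$ are uniform. As in Lemma 4, each level therefore multiplies by $A$ the width below which the two laws agree. At height $h_0=\lceil\sqrt H\rceil$, they agree on all sets of fewer than $A^{h_0}$ leaves, and $A^{h_0}\ge H^4$ for large $H$. At height $H$, they agree on all sets of width below $A^{H-h_0}$, in the sense of Lemma 6.

Under $\nu^1$ the value is $1$. Put $\gamma=2^{1-A}-(1-\kappa)>0$ and $\delta'=\min\{1/16,\gamma/(2A)\}$. Suppose $\nu^0$ has value $0$ with probability at least $1-\delta'$. One level higher, each successor then has value $0$ with probability at least $1-\kappa+\gamma/2$. By (In) and Hoeffding's inequality, the node has value $0$ except with probability $e^{-B\gamma^2/2}$, which is at most $\delta'$ for large $B$.

The lower bound now follows as in Theorem 1. For the upper bound, sample every leaf as described in Appendix D.3. ∎

## C. Analysis of a Single Node

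**Lemma 7.** *The potential $\Xi$ has the following properties.*

1. *$\min_c\Xi(c)=K\log4$, and $e^{\Xi(c)/K}\ge Kc_0$ for every $c$.*
2. *If $c$ is regular, then $g_k\le1$ and $c_k\le2c_{k-1}$ for all $k\ge1$.*
3. *For every $c$ there is a regular $\tilde c$ with $\Xi(\tilde c)\le\Xi(c)$ such that $\sum_kc_kf_k\le\sum_k\tilde c_kf_k$ for every nonincreasing sequence $f$.*

*Proof.* (1) The numbers $h_k=c_k/P_k$, for $1\le k\le K$, range freely over $(0,1)^K$, and $\Xi=-\sum_k\log(h_k(1-h_k))$. This gives the minimum. Also, $c_0=\prod_k(1-h_k)\le1/\sum_kh_k$. By the AM–GM inequality,
$$e^{\Xi/K}\ge\Big(\prod_kh_k\Big)^{-1/K}\ge\frac K{\sum_kh_k}\ge Kc_0.$$

(2) The bound $g_k\le1$ follows from $P_{k-1}\ge c_{k-1}$. From $g_1\ge0$ we get $c_1\le c_0=P_0$. Suppose inductively that $c_{k-1}\le P_{k-2}$. Then $P_{k-1}\ge2c_{k-1}$, so $0\le g_k\le1-c_k/(2c_{k-1})$. Hence $c_k\le2c_{k-1}\le P_{k-1}$.

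(3) Minimize $\Xi$ over the weight vectors whose partial sums are at least those of $c$. On this set, $\Xi\to\infty$ as any coordinate tends to zero, so a minimizer $\tilde c$ exists. Slightly increasing the single partial sum $\tilde P_{k-1}$ is feasible, and the derivative in this direction is $g_k(\tilde c)/\tilde c_k$. Thus $\tilde c$ is regular. The last inequality is summation by parts. ∎

**Proof of Lemma 1.** Write $U(c')=\lambda e^{\Xi(c')/K}$ and $U=U(c)$. Put
$$\Gamma=\frac K{300U},\qquad m_k=\frac{g_k}{300},\qquad t_k(a)=\Gamma c_k\big(x_k(a)-x_{k-1}(a)\big)\ge0.$$

*Step 1: the rule.* Start from $\omega_1\equiv1$ and set
$$\pi_k(a)\propto\omega_k(a)e^{\Gamma c_kx_{k-1}(a)},\qquad \omega_{k+1}(a)=\omega_k(a)e^{\Gamma c_kx_{k-1}(a)}\big(1+t_k(a)-m_k\big).$$
Let $\bar\omega_k$ be $\omega_k$ normalized to sum to one. Then
$$\log\frac{\sum_a\omega_{k+1}(a)}{\sum_a\omega_k(a)}=\Gamma c_k\langle\pi_k,x_{k-1}\rangle-\mathrm{KL}(\pi_k\|\bar\omega_k)+\log\big(1+\langle\pi_k,t_k\rangle-m_k\big)\le\Gamma c_ky_k-m_k.$$
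From now on, $x_k$ and $t_k$ refer to $a^*$, and $z_k=t_k-m_k$. Summing over $k$ and keeping only the weight of $a^*$ gives
$$\Gamma\langle c,V-y\rangle\le\Gamma\langle c,V-x\rangle+\sum_k\big(z_k-\log(1+z_k)\big)+\log A.\tag{4}$$

Define
$$b_k=\frac{z_k}{1+z_k}\in\Big[-\frac1{299},1\Big),\qquad \chi(b)=-\log(1-b)-b,\qquad S=\sum_k\chi(b_k).$$
Direct substitution gives
$$z_k-\log(1+z_k)=b_kt_k-m_kb_k-\chi(b_k).\tag{5}$$
We also have $|b_k|\le2|z_k|$ and $b_k^2/3\le\chi(b_k)\le|z_k|$. By Lemma 7(2),
$$\sum_kt_k\le2\Gamma\sum_{k\ge1}c_{k-1}(V-x_{k-1})\le2\Gamma U=\frac K{150}.$$
Hence $S\le\sum_k|z_k|\le K/100$.

*Step 2: perturbing the weights.* Set $b_0=b_{K+1}=0$. Let $\tilde b_k=0$ if $b_k<0$ and $b_{k-1}>1/2$, and let $\tilde b_k=b_k$ otherwise. Define $c'$ by its partial sums $P'_{k-1}=P_{k-1}+\tilde b_kc_k$ for $1\le k\le K$, and $P'_K=1$. Equivalently,
$$c'_k=c_k(1-r_k),\qquad r_k=\tilde b_k-\tilde b_{k+1}\frac{c_{k+1}}{c_k},$$
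with $c_{K+1}=0$. There are two cases.

- If $b_k>1/2$, then $\tilde b_{k+1}\ge0$. Hence $c'_k>0$ and $-\log(1-r_k)\le b_k+\chi(b_k)\le r_k+2+\chi(b_k)$.
- If $b_k\le1/2$, then $r_k\le2/3$, a range on which $\chi(r)\le r^2$. Hence $c'_k>0$ and $-\log(1-r_k)\le r_k+5(b_k^2+b_{k+1}^2)$.

So $c'$ is a weight vector. By concavity, $\log(P'_{k-1}/P_{k-1})\le\tilde b_kc_k/P_{k-1}$. These terms, for $k\ge2$, and the terms $r_k$ add up to $\sum_kg_k\tilde b_k$.

Let $n_+\le4\sum_kb_k^2$ be the number of indices with $b_k>1/2$. Then $\sum_kg_k\tilde b_k\le\sum_kg_kb_k+n_+$, and so
$$\Xi(c')-\Xi(c)\le\sum_kg_kb_k+3n_++S+10\sum_kb_k^2\le X:=\sum_kg_kb_k+67S.$$
The bounds of Step 1 give $|X|\le K$ and
$$X^2\le2K\sum_kb_k^2+2\cdot67^2S^2\le96KS.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\Gamma U(c')\le\Gamma U+\frac{X+X^2/K}{300}\le\Gamma U+\sum_km_kb_k+S.\tag{6}$$

*Step 3: conclusion.* Summation by parts, $\tilde b_k\ge b_k$, and the hypothesis at $c'$ give
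$$\Gamma\langle c,V-x\rangle=\Gamma\langle c',V-x\rangle-\sum_k\tilde b_kt_k\le\Gamma U(c')-\sum_kb_kt_k.$$
Substitute this, (5) and (6) into (4). All terms involving $b$ cancel, leaving
$$\Gamma\langle c,V-y\rangle\le\Gamma U+\log A.$$
Dividing by $\Gamma$ proves the lemma. ∎

## D. Analysis of the Planner

Assume $K\ge A^{1212}$ until the end of Appendix D.2. Put $N=2(AB)^L$.

### D.1 One Block

**Lemma 8.** *Fix $w^0,w^1$ with $\|w^1-w^0\|_\infty\le\Delta$. The output of Refine is always within $2\Delta$ of $F(w^1)$. For $B\ge B_0(A,\tau)$, it is within $10\Delta/\sqrt K$, except with probability $N^{-6}$ over the favorite actions in the block.*

*Proof.* Both the output and $F(w^1)$ lie within $\Delta$ of $F(w^0)$. This gives the first claim.

*Sampling.* At a node $v$, condition on the favorite actions strictly below its successors. For a fixed rule, the sum in (2) is an average of $B$ independent variables in $[0,A]$, with mean
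$$\frac1B\sum_s\sum_a\pi_s(a)x_k(s,a).$$
Because of the rounding, the number of deterministic rules depends only on $A$ and $K$. Every rule is a mixture of these.

By Hoeffding's inequality, the sums for all rules, rounds and nodes are within $\zeta$ of their means, except with probability $C(A,K)Ne^{-2B\zeta^2/A^2}$. This is at most $N^{-6}$ for large $B$. We work on the good event, where induction gives $Y_k\le R$ at every node.

*The invariant.* We claim that a node $h$ levels above the exits satisfies
$$\sum_kc_k(R-Y_k)\le\lambda_he^{\Xi(c)/K}\quad\text{for all }c,\qquad\lambda_h=\frac{A^{303h/K}}K.\tag{7}$$
At an exit the left side is at most $c_0$, so (7) follows from Lemma 7(1).

The right side of (7) is at least $4/K$. An additive error of $2\zeta$ can therefore be absorbed by a factor $1+1/K$.

Assume (7) at level $h$, and let $v$ be one level higher. At a successor $s$, let $a^*$ attain the maximum in (1), and let $V$ be that maximum. Then
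$$0\le V-x_k(s,a^*)\le R(s,a^*)-Y_k(s,a^*)+\zeta.$$
So Lemma 1 applies with $\lambda=(1+1/K)\lambda_h$. For a given regular $c$, it supplies the same rules at every successor. By (2), $Y_k(v)$ is at least the average of the resulting values $y_k$, minus $2\zeta$. Since
$$(1+1/K)^2\Big(1+\frac{300\log A}K\Big)\le A^{303/K},$$
(7) holds at $v$ for regular $c$. The sequence $R-Y_k$ is nonincreasing, so Lemma 7(3) extends (7) to all $c$.

At the top of the block, take $c$ with $\Xi(c)=K\log4$. This gives
$$0\le R-Y_K\le\frac{4A^{303L/K}}K\le\frac4{\sqrt K}.$$

*Robustness.* Let $V^1,Q^1$ be the robust values computed from $w^1$. Put $R'=(Q^1-Q^0+\Delta)/(2\Delta)$ at nodes, and define $R'$ likewise at states. Then $R'\in[0,1]$, and
$$R'(s)=\max_a\big(R'(s,a)-d(s,a)\big)_+.$$
At a node, $R'(v)$ lies between the infimum and the supremum of $\sum_sq(s)R'(s)$ over $q\in\mathcal P$. By (Out), it is within $\tau$ of the plain average. At the top of the block, therefore, $|R'-R|\le\tau L\le1/\sqrt K$. Adding the two errors and multiplying by $2\Delta$ proves the lemma. ∎

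### D.2 Many Blocks

The tree contains exponentially many blocks, so some calls to Refine will fail. The next lemma shows that these failures do not accumulate.

Condition on the empirical means of all leaves, drawn in advance, and let $Q$ denote robust values in this empirical tree. For a node $v$ of height $tL$, let $\beta(v,j)$ be the least integer $i\ge0$ such that
$$|Z_j(v)-Q(v)|\le3^t\Lambda^{i-j}.$$

**Lemma 9.** *For $B\ge B_0(A,\tau)$, all $v,j$ and all $i\ge1$, we have $\Pr(\beta(v,j)\ge i)\le N^{-2i}$.*

*Proof.* We use induction on $t$. If $t=0$ or $j=0$, then $\beta=0$. Otherwise put $\xi=3^{t-1}\Lambda^{-j}$, so that $\Delta=2\Lambda\xi$ in (3).

For an exit $u$, let $\beta(u)=\max\{\beta(u,j-1),\beta(u,j)\}$, and let $\beta^*=\max_u\beta(u)$. If $\beta(u)=0$, no clipping occurs and $|w^1(u)-Q(u)|\le\xi$. At every exit,
$$|w^1(u)-Q(u)|\le|w^0(u)-Q(u)|+\Delta\le3\Lambda^{\beta^*+1}\xi.$$
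Since $\Lambda\ge3$, the first part of Lemma 8 gives $\beta(v,j)\le\beta^*+2$ in all cases.

Call a successor of $v$ *faulty* if some exit below it has $\beta(u)\ge1$. Suppose that at most nine successors are faulty and that Refine meets the second bound of Lemma 8. Every $q\in\mathcal P$ gives the faulty successors mass at most $\tau+9/B$, which is at most $1/(3\Lambda^2)$ for $B\ge K$. Hence
$$|Z_j(v)-Q(v)|\le\frac{10\Delta}{\sqrt K}+\xi+\Lambda^{\beta^*-1}\xi=\big(2+\Lambda^{\beta^*-1}\big)\xi.$$
In this case, $\beta(v,j)\le(\beta^*-1)_+$.

Put $p=N^{-2}$. By induction and a union bound, $\Pr(\beta^*\ge i)\le Np^i$ for every integer $i$. The event $\beta(v,j)\ge i$ requires one of the following.

- $\beta^*\ge i+1$. This has probability at most $Np^{i+1}$.
- $\beta^*\ge i-2$ and Refine fails. The block's favorite actions are independent of its exit values, so this has probability at most $Np^{i-2}N^{-6}$.
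- $\beta^*\ge i-2$ and at least ten successors are faulty. Different successors are independent. A union bound over one successor attaining $\beta^*$ and nine other faulty successors gives at most $Np^{i-2}(Np)^9$.

The total is $p^i(2N^{-1}+N^{-4})\le p^i$. ∎

### D.3 Proof of Theorem 2

*Sampling leaves.* By Hoeffding's inequality, $O(\varepsilon^{-2}H\log(AB))$ samples per leaf make all empirical means $\varepsilon/2$-accurate with probability at least $0.9$.

A deterministic policy reaches each of its $B^H$ leaves with probability $B^{-H}$. Suppose $\Pi$ such policies cover the required leaves. By a Chernoff bound, running each of them $O(\varepsilon^{-2}H\log(AB)B^H)$ times collects all the required samples with probability at least $0.9$.

The $A^{H+1}$ fixed action sequences cover every leaf. This gives the upper bound in Theorem 3. It also proves Theorem 2 when $K<A^{1212}$, because then $\log(A/\tau)=O(\log A)$.

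*Accuracy.* Now let $K\ge A^{1212}$. There are at most $N$ nodes of height $L\lfloor H/L\rfloor$. By Lemma 9, their estimates are all within $\varepsilon/2$ of their empirical values, except with probability $1/N\le0.1$. The planner is therefore $\varepsilon$-accurate with probability at least $0.7$.

*Counting policies.* Identify the actions with $\mathbb Z_A$. A word in $\mathbb Z_A^L$ defines the block policy that adds its $h$-th letter to the favorite action at level $h$. The $A^L$ words cover all exits. The exits with fewer than $K$ discrepancies are covered by
$$\Pi_0=\sum_{k<K}\binom Lk(A-1)^k\le\Big(\frac{eAL}K\Big)^K$$
words.

A single policy can follow different continuations below different exits. The number $\Pi(t,j)$ of policies needed for $Z_j$ at height $tL$ therefore satisfies
$$\Pi(t,j)\le\Pi_0\,\Pi(t-1,j)+A^L\,\Pi(t-1,j-1),$$
with $\Pi(0,j)\le1$ and $\Pi(t,0)=0$. By induction, $\Pi(t,j)\le(\Pi_0+1)^tA^{Lj}$. The levels above the highest blocks contribute a factor of at most $A^L$.

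With $t=\lfloor H/L\rfloor$ and $j=\lceil(t\log3+\log(2/\varepsilon))/\log\Lambda\rceil$, we obtain
$$\frac1H\log\frac{N_{\mathcal P}(H)}{B^H}\le\frac{\log(\Pi_0+1)}L+\frac{\log A\,\log3}{\log\Lambda}+o(1)=O\Big(\frac{\log A\,\log(A\log K)}{\log K}\Big).$$
Since $K\ge A^{1212}$, we have $\log K=\Theta(\log(A/\tau))$. This completes the proof. ∎
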